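# Universal Sharp Constants of Sketched-regularized Algorithms for Least-Squares Regression over Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketched-regularized algorithms are known to converge at optimal rates when the sketch dimension is large enough. We ask exactly what the sketch costs, and whether the cost depends on the law of its entries. We give a one-parameter variational formula for the dimension needed to reach a prescribed accuracy, for a scale of norms and source conditions. The formula holds for every sketch with centered i.i.d. entries of finite variance, uniformly over all input sets. With four moments, its error is of square-root order, which is optimal. We deduce the exact asymptotic worst-case excess risk of least squares on a subgaussian sketch. On a first-order Sobolev ball, this method needs $\pi/2$ times the samples and dimensions of principal component regression. The formula also applies to plain Nyström subsampling of inputs with i.i.d. scores.

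## 1 Introduction

Consider a pair $(x,y)$ with unknown law $\rho$, where $x$ lies in a separable Hilbert space $H$ and $y$ is real. From $n$ independent copies $(x_i,y_i)$, we wish to minimize
$$\widetilde{\mathcal E}(\omega)=\int(\langle\omega,x\rangle-y)^2\,d\rho(x,y),\qquad\omega\in H.$$
Kernel regression is the case where $x$ is a feature vector. A sketched-regularized algorithm draws a matrix $\mathbf G\in\mathbb R^{m\times n}$ and searches only in $S=\operatorname{span}\{\sum_jG_{ij}x_j: i\le m\}$.

This restriction preserves the optimal rates if $m$ is large enough. Yang et al. (2017) proved this for fixed design. Lin & Cevher (2018) proved it for random design and a scale of norms; see Lin & Cevher (2020) and Wang & Wang (2026) for extensions. For moderately smooth targets, a multiple of the effective dimension suffices, up to logarithms. These sufficient conditions do not identify the multiple, and they cannot tell whether random signs are as good as Gaussian entries. We therefore ask:

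*How many dimensions and samples does a sketch cost, compared with the principal subspace? Does the price depend on the law of the entries?*

The analysis of Lin & Cevher (2018) rests on a projection error measured in operator norm, so that one sketch serves all targets. For Gaussian sketches, this error has upper bounds (Halko et al., 2011; Frangella et al., 2023), sharp bounds for the worst spectrum (Witten & Candès, 2015), and two-sided bounds up to constants for polynomial spectra (Hinrichs et al., 2021). The precise formulas of Dereziński et al. (2020) allow subgaussian sketches, but concern expected projections and Frobenius errors. Epperly & Webber (2026) report numerical evidence of universality, also for Frobenius errors.

We first determine how many random linear constraints make an indefinite quadratic form nonnegative. The answer depends neither on the law of the entries, nor on the eigenvectors, nor on the ambient dimension. From it we obtain sharp sketch dimensions in fixed design and an exact excess risk in random design.

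The proof follows a resolvent trace under rank-one updates. This idea is due to Batson et al. (2012), and was developed for random vectors by Srivastava & Vershynin (2013) and Chafaï & Tikhomirov (2018). By itself it shows that a certain number of rows suffices. The new step is a deterministic converse, Proposition 5, which limits how much one row can help.

Section 2 fixes notation, Section 3 states the results, and Section 4 proves them, with auxiliary proofs in the appendix.

## 2 Learning with Sketched-regularized Algorithms

### 2.1 Notations and Auxiliary Operators

Let $\mathcal T=\mathbb E[x\otimes x]$ be trace class, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. We take $\mathcal T$ injective, by shrinking $H$ if necessary. For the inputs $\mathbf x=(x_i)_{i\le n}$, put
$$\mathcal S_{\mathbf x}\omega=n^{-1/2}(\langle\omega,x_i\rangle)_{i\le n},\qquad\mathcal T_{\mathbf x}=\mathcal S_{\mathbf x}^*\mathcal S_{\mathbf x},\qquad\mathbf K=\mathcal S_{\mathbf x}\mathcal S_{\mathbf x}^*,\qquad\bar{\mathbf y}=n^{-1/2}(y_i)_{i\le n}.$$
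The nonzero eigenvalues of $\mathbf K$ are $\hat\sigma_1\ge\dots\ge\hat\sigma_r$, and we set $\hat\sigma_j=0$ for $j>r$. Write $\mathcal T_\eta=\mathcal T+\eta I$ and $\mathcal T_{\mathbf x\eta}=\mathcal T_{\mathbf x}+\eta I$. The effective dimension is $\mathcal N(\lambda)=\operatorname{tr}\mathcal T\mathcal T_\lambda^{-1}$, and $\mathcal N_{\mathbf x}$ is its empirical version.

The Frobenius norm is $\|\cdot\|_F$. Expressions such as $|J|$ and $W\wedge I$ are defined by spectral calculus, and zeroth powers equal $I$.

### 2.2 Sketched-regularized Algorithms

Let $P$ be the orthogonal projection onto $S=\operatorname{range}(\mathcal S_{\mathbf x}^*\mathbf G^\top)$, and regard $\mathcal U=P\mathcal T_{\mathbf x}P$ as an operator on $S$. Projected iterated ridge regression of order $\tau\ge1$ (Lin & Cevher, 2018) returns
$$\omega^{\mathbf z}_\lambda=\mathcal G_\lambda(\mathcal U)P\mathcal S_{\mathbf x}^*\bar{\mathbf y},\qquad\mathcal G_\lambda(u)=\frac1u\Big(1-\frac{\lambda^\tau}{(\lambda+u)^\tau}\Big).\tag1$$
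For $\lambda=0$ this is least squares over $S$.

For $0\le a\le1/2$ and $\zeta>a$, we measure the quality of $S$ by
$$e_{a,\zeta}=\sup_{\|w\|\le1}\ \inf_{\omega\in S}\big\|\mathcal T_{\mathbf x}^{\zeta-a}w-\mathcal T_{\mathbf x}^{1/2-a}\omega\big\|.$$
This is the largest distance from $S$ to a target of regularity $\zeta$, in the empirical version of the norm with index $a$. The prediction norm has $a=0$ and the $H$-norm has $a=1/2$. In particular, $e_{1/2,1}^2=\|(I-P)\mathcal T_{\mathbf x}^{1/2}\|^2$ is the empirical projection error.

## 3 Convergence Results

### 3.1 Assumptions

The first assumption is in force throughout.

**Assumption 1.** The matrix $\mathbf G$ consists of the first $m$ rows of a sequence $g_1,g_2,\dots\in\mathbb R^n$ independent of the data. All entries are i.i.d. from a fixed law with mean zero and variance one.

The normalization does not affect $S$. The next two assumptions are used only for Theorem 3.

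**Assumption 2.** We have $\|x\|\le\kappa$ almost surely, and $j^{1/\gamma}\sigma_j$ has a positive finite limit for some $\gamma\in(0,1)$.

**Assumption 3.** We have $y=\langle\omega_*,x\rangle+\epsilon$, with $\mathbb E[\epsilon\mid x]=0$ and $\mathbb E[\epsilon^2\mid x]=v$. For some $\zeta\in[1/2,1]$ and $R>0$, the target is $\omega_*=\mathcal T^{\zeta-1/2}w$ with $\|w\|\le R$.

### 3.2 Results for Quadratic Forms

Let $A$ be a symmetric operator on a subspace $E\subseteq\mathbb R^n$. Define
$$M(A)=\min\{m\ge0:\ \langle Au,u\rangle\ge0\text{ for all }u\in E\text{ orthogonal to }g_1,\dots,g_m\}.$$
Put $\mathcal D(A)=0$ if $A\succeq0$. Otherwise put
$$\mathcal D(A)=\inf\{\operatorname{tr}(I+\theta A)^{-1}:\ \theta>0,\ I+\theta A\succ0\},\tag2$$
where the trace is over $E$. In this case $1\le\mathcal D(A)\le\dim E$.

Below, $c$ and $C$ are positive constants that may change from line to line. Outside Theorem 3 and its proof, they depend only on the law of the entries.

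**Theorem 1.** *Let $A\not\succeq0$, $M=M(A)$ and $d=\mathcal D(A)$.*

1) *For every $\varepsilon>0$, we have $\mathbb E|M-d|\le\varepsilon d+C_\varepsilon$, where $C_\varepsilon$ depends only on $\varepsilon$ and the law of the entries.*

2) *If the entries have a finite fourth moment, then $\mathbb E|M-d|\le C\sqrt d$.*

3) *If the entries are subgaussian, then for all $t>0$,*
$$\mathbb P(|M-d|>t)\le C\exp\big(-c\min(t^2/d,\,t)\big).$$

The order $\sqrt d$ cannot be improved. Take Gaussian entries and $A=\operatorname{diag}(-1,N/s,\dots,N/s)$ on $\mathbb R^{N+1}$, and write $\mathbf G=[b,\mathbf G']$. For $m\le N$, we have $M\le m$ exactly when $b^\top(\mathbf G'\mathbf G'^\top/N)^{-1}b\ge s$. As $N\to\infty$, this gives $\mathbb P(M\le m)\to\mathbb P(\chi_m^2\ge s)$, while $d\to(\sqrt s+1)^2$.

**Remark 1.** 1) The event $M\le m$ says that $\ker\mathbf G$ misses the cone $\{u:\langle Au,u\rangle<0\}$. For Gaussian matrices, Gordon (1988) gives a sufficient condition for this. Amelunxen et al. (2014) prove a matching converse for convex cones. Oymak & Tropp (2018) treat other entries, with errors measured against the ambient dimension. Our cones are generally nonconvex, and in regression $d$ is much smaller than $n$.

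2) For Gaussian entries and $d$ proportional to $n$, the limiting threshold is accessible through strong asymptotic freeness (Collins & Male, 2014). Bandeira et al. (2024) give nonasymptotic two-sided estimates of spectral edges, with logarithms of the ambient dimension. Theorem 1 has no such factors, and its first part needs only two moments. In this respect it parallels Tikhomirov's (2015) theorem on the smallest singular value.

### 3.3 Results for Sketched-regularized Algorithms

Let $\phi_{a,\zeta}(u)=u^{2-2a}-u^{2-2\zeta}$. The first consequence requires nothing of the inputs.

**Corollary 2.** *Fix $\mathbf x$, $a\in[0,1/2]$, $\zeta>a$ and $0<\lambda<\hat\sigma_1$. Let $M$ be the smallest sketch dimension for which $e_{a,\zeta}\le\lambda^{\zeta-a}$. Then all conclusions of Theorem 1 hold with*
$$d=\inf_\theta\sum_{j=1}^r\frac1{1+\theta\,\phi_{a,\zeta}(\lambda/\hat\sigma_j)},\tag3$$
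*where $\theta>0$ ranges over the values that make all denominators positive.*

For the condition $\|(I-P)\mathcal T_{\mathbf x}^{1/2}\|^2\le\lambda$, this reads
$$d=\inf_\theta\sum_{j=1}^r\frac{\hat\sigma_j}{(1-\theta)\hat\sigma_j+\theta\lambda},\qquad\Big(1-\frac\lambda{\hat\sigma_1}\Big)\mathcal N_{\mathbf x}(\lambda)\le d\le2\mathcal N_{\mathbf x}(\lambda).$$
The upper bound comes from $\theta=1/2$, and the lower bound from $\theta<\hat\sigma_1/(\hat\sigma_1-\lambda)$. For i.i.d. sketches, this replaces the sufficient condition in Lemma 13 of Lin & Cevher (2018) by a two-sided threshold.

We turn to random design. Under Assumption 3, the excess risk of $\hat\omega$ is $\|\mathcal T^{1/2}(\hat\omega-\omega_*)\|^2$. We consider its worst case for the given inputs and sketch,
$$\mathcal R(\hat\omega)=\sup_{\|w\|\le R}\mathbb E\big[\|\mathcal T^{1/2}(\hat\omega-\omega_*)\|^2\,\big|\,\mathbf x,\mathbf G\big].$$
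For $a<\zeta\le1$, let $\theta_0=1/|\inf_{u>0}\phi_{a,\zeta}(u)|$ and
$$\Lambda_{a,\zeta}=\min_{0<\theta<\theta_0}\int_0^\infty\frac{ds}{1+\theta\,\phi_{a,\zeta}(s^{1/\gamma})}.\tag4$$
The integrand exceeds one on $(0,1)$, so $\Lambda_{a,\zeta}>1$. We work in the regime
$$n\to\infty,\qquad m\to\infty,\qquad m^{1/\gamma}\log n=o(n),\tag5$$
which contains the rate-optimal choice $m\asymp n^{\gamma/(2\zeta+\gamma)}$ for $\zeta\ge1/2$.

**Theorem 3.** *Let Assumption 2 and (5) hold.*

1) *In probability,*
$$\frac{\|(I-P)\mathcal T^{1/2}\|^2}{\sigma_m}\to\Lambda_{1/2,1}^{1/\gamma},\qquad\text{where }\ \Lambda_{1/2,1}=\frac{\pi\gamma}{\sin\pi\gamma}\,\gamma^{-\gamma}(1-\gamma)^{\gamma-1}.$$

2) *Suppose also that Assumption 3 holds, the entries are subgaussian, and $0\le\lambda=o(\sigma_m)$. Then*
$$\mathcal R(\omega_\lambda^{\mathbf z})=(1+o_{\mathbb P}(1))\Big(R^2\Lambda_{0,\zeta}^{2\zeta/\gamma}\sigma_m^{2\zeta}+\frac{vm}n\Big).\tag6$$
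*Moreover, every estimator with values in $S$ satisfies $\mathcal R\ge(1-o_{\mathbb P}(1))R^2\Lambda_{0,\zeta}^{2\zeta/\gamma}\sigma_m^{2\zeta}$.*

3) *If $S$ is instead spanned by the top $m$ eigenvectors of $\mathcal T_{\mathbf x}$, then part 2 holds with $\Lambda_{0,\zeta}$ replaced by $1$.*

Since $\mathcal N(b\sigma_m)/m\to b^{-\gamma}\pi\gamma/\sin\pi\gamma$, part 1 identifies the multiple of the effective dimension. A projection error $\lambda$ takes asymptotically $\gamma^{-\gamma}(1-\gamma)^{\gamma-1}\mathcal N(\lambda)$ rows.

Parts 2 and 3 give the statistical price. Sketched least squares with $\Lambda_{0,\zeta}n$ samples and $\Lambda_{0,\zeta}m$ dimensions has the same asymptotic worst-case risk as principal component regression with $n$ samples and $m$ dimensions.

**Example (Sobolev space).** For the kernel $\min(s,t)-st$ and uniform design on $[0,1]$, we have $\sigma_j=(\pi j)^{-2}$ and $\gamma=1/2$. Then $\Lambda_{1/2,1}=\pi$, so $m\|(I-P)\mathcal T^{1/2}\|\to1$ in probability. For a ball of $H$, that is, for $\zeta=1/2$,
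$$\int_0^\infty\frac{ds}{1-\theta s^2+\theta s^4}=\frac\pi{2\sqrt{2\sqrt\theta-\theta}},\qquad\text{so}\quad\Lambda_{0,1/2}=\frac\pi2.$$

**Remark 2.** Formula (6) covers the case where the sketch does the regularizing. For larger $\lambda$, we prove only the lower bound. The criterion $\mathcal R$ is uniform over targets, and a target fixed before the sketch is drawn may have smaller risk.

### 3.4 Results for Nyström Subsampling

Because Theorem 1 is free of the ambient dimension, the inputs themselves can serve as the random rows.

**Corollary 4.** *Let $x=\sum_j\sqrt{\sigma_j}\,z_j\psi_j$, where $(\psi_j)$ is an orthonormal basis and the scores $z_j$ are i.i.d. with the law in Assumption 1. Let $S=\operatorname{span}\{x_1,\dots,x_m\}$ and $0<\lambda<\sigma_1$. Let $M$ be the smallest $m$ with $\|(I-P)\mathcal T^{1/2}\|^2\le\lambda$. Then all conclusions of Theorem 1 hold with*
$$d=\inf_{0<\theta<\sigma_1/(\sigma_1-\lambda)}\ \sum_j\frac{\sigma_j}{(1-\theta)\sigma_j+\theta\lambda}\ \le\ 2\mathcal N(\lambda).$$

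**Remark 3.** For Gaussian scores, $\|(I-P)\mathcal T^{1/2}\|$ is the radius of a random section of an ellipsoid, studied by Hinrichs et al. (2021). The usual boundedness assumption on $x$ excludes Gaussian scores, so universality is needed to treat bounded inputs.

## 4 Proof

We first bound the effect of one row on $\mathcal D$. We then show that $\mathcal D$ falls by about one per row on average, which yields Theorem 1. Finally we pass to regression.

### 4.1 Deterministic Estimates

Let $A\not\succeq0$ and $d=\mathcal D(A)$. Write $A_g$ for the compression of $A$ to $E\cap g^\perp$, and put
$$\xi=\mathcal D(A)-\mathcal D(A_g).$$
Only the projection of $g$ onto $E$ matters. Operators on $E$ are extended by zero to $\mathbb R^n$.

The function $\theta\mapsto\operatorname{tr}(I+\theta A)^{-1}$ is strictly convex, has slope $-\operatorname{tr}A$ at zero, and blows up at the right end of its domain. Hence $d=\dim E$ if $\operatorname{tr}A\le0$. If $\operatorname{tr}A>0$, there is an interior minimizer $\theta_*$. Setting the derivative to zero shows that $W=(I+\theta_*A)^{-1}$ satisfies
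$$\operatorname{tr}W=\operatorname{tr}W^2=d,\qquad\text{so}\quad\|W\|\le\sqrt d.\tag7$$

**Proposition 5.** *Let $A\not\succeq0$ and $\operatorname{tr}A>0$. There is an operator $\Xi\succeq W^2/d$ of trace $3$, depending only on $A$, with the following property. For $g\not\perp E$, put*
$$X=\frac{g^\top W^2g}d,\qquad Y=\frac{g^\top Wg}d,\qquad Y'=\frac{g^\top(W\wedge I)g}d,\qquad Z=g^\top\Xi g.$$
*Then*
$$X/Y\le\xi\le80Z/Y'.\tag8$$
*If in addition $40Z\le Y\sqrt d$, then*
$$\xi\le\frac XY+\frac{1600Z^2}{Y^2\sqrt d}.\tag9$$

For a random row, $X$ has mean one, and $Y$ is close to one when $d$ is large. Inequality (9) then gives the exact drift, while (8) controls the rare large steps.

### 4.2 Proof for Quadratic Forms

In the next two lemmas, $g$ is one row of the sketch.

**Lemma 6.** 1) *The variables $g^\top Ug$, over all $n$ and all $U\succeq0$ of trace one, are uniformly integrable, and $\mathbb E|g^\top Ug-1|\to0$ as $\|U\|_F\to0$. With a finite fourth moment, $\mathbb E(g^\top Ug-1)^2\le C\|U\|_F^2$. With subgaussian entries, $\mathbb E\exp(c\,g^\top Ug)\le C$.*

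2) *If $0\preceq V\preceq I$, then $\mathbb P(g^\top Vg\le c\operatorname{tr}V)\le Ce^{-c\operatorname{tr}V}$.*

**Lemma 7.** *Over all $n$ and all $A\not\succeq0$, the variables $\xi$ are nonnegative and uniformly integrable. They satisfy*
$$\mathbb E\xi\ge c,\qquad|\mathbb E\xi-1|\le\delta(\mathcal D(A)),$$
*for a bounded nonincreasing function $\delta$ that tends to zero at infinity. With a finite fourth moment, $\mathbb E\xi^2\le C$ and $\delta(s)\le C/\sqrt s$. With subgaussian entries, $\mathbb Ee^{c\xi}\le C$.*

*Proof of Theorem 1.* Let $d_k$ be the value of $\mathcal D$ for the compression of $A$ to $E\cap\{g_1,\dots,g_k\}^\perp$. Then $d_k\ge1$ for $k<M$, and $d_M=0$. For $k\le M$, put
$$\xi_k=d_{k-1}-d_k,\qquad b_k=\mathbb E[\xi_k\mid g_1,\dots,g_{k-1}].$$
Lemma 7 applies conditionally to each $\xi_k$. In particular $c\,\mathbb E(M\wedge k)\le d$ for all $k$, so $\mathbb EM\le Cd$. Since $\sum_{k\le M}\xi_k=d$,
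$$M-d=\sum_{k\le M}(1-b_k)-\sum_{k\le M}(\xi_k-b_k).\tag{10}$$
As $b_k\ge c$ and $\delta$ is nonincreasing,
$$\mathbb E\sum_{k\le M}|1-b_k|\le C\,\mathbb E\sum_{k\le M}\delta(d_{k-1})\xi_k\le C\int_0^d\delta(s)\,ds.\tag{11}$$

The second sum in (10) is a stopped martingale. Split $\xi_k=\xi_k\wedge L+(\xi_k-L)_+$, and bound the two resulting martingales in $L^2$ and $L^1$ respectively. The expected modulus of the sum is then at most
$$L\sqrt{\mathbb EM}+2\,\mathbb EM\cdot\sup_{n,A}\mathbb E(\xi-L)_+.$$
The supremum tends to zero as $L\to\infty$, and (11) is $o(d)$. This proves part 1.

With a finite fourth moment, (11) is at most $C\sqrt d$, and the martingale has second moment at most $C\,\mathbb EM$. This proves part 2.

For part 3, choose $C_0$ with $|1-b_k|\le C_0b_k/\sqrt{d_{k-1}}$. Put $\chi_k^\pm=\xi_k(1\pm C_0/\sqrt{d_{k-1}})$ for $k\le M$, and $\chi_k^\pm=1$ afterwards. The conditional mean of $\chi_k^+$ is at least one, and that of $\chi_k^-$ is at most one.

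Both variables have bounded conditional exponential moments. After centering, their conditional moment generating functions are therefore at most $e^{Cu^2}$ for $|u|\le c$. Chernoff's bound gives
$$\mathbb P\Big(\sum_{k\le m}\chi_k^+\le m-s\Big)\vee\mathbb P\Big(\sum_{k\le m}\chi_k^-\ge m+s\Big)\le e^{-c\min(s^2/m,\,s)}.\tag{12}$$
Also $\sum_{k\le M}\xi_k/\sqrt{d_{k-1}}\le2\sqrt d$. For $t\ge4C_0\sqrt d$, this has two consequences.

- If $M\ge m:=\lceil d+t\rceil$, then $\sum_{k\le m}\chi_k^+\le d+2C_0\sqrt d\le m-t/2$.
- If $M\le m:=\lfloor d-t\rfloor$, then $\sum_{k\le m}\chi_k^-\ge d-2C_0\sqrt d\ge m+t/2$.

Now (12) proves part 3 for such $t$. Smaller $t$ are covered by enlarging $C$. ∎

### 4.3 Proof for Sketched-regularized Algorithms

*Proof of Corollary 2.* By duality, $e_{a,\zeta}\le\lambda^{\zeta-a}$ if and only if
$$\|\mathcal T_{\mathbf x}^{\zeta-a}h\|\le\lambda^{\zeta-a}\|h\|$$
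for all $h\in\operatorname{span}(\mathbf x)$ orthogonal to $\mathcal T_{\mathbf x}^{1/2-a}S$. The map $h\mapsto u=\mathcal S_{\mathbf x}\mathcal T_{\mathbf x}^{1/2-a}h$ is a bijection from $\operatorname{span}(\mathbf x)$ onto $E=\operatorname{range}\mathbf K$. It turns the orthogonality condition into $\mathbf Gu=0$, and
$$\|h\|^2=u^\top\mathbf K^{2a-2}u,\qquad\|\mathcal T_{\mathbf x}^{\zeta-a}h\|^2=u^\top\mathbf K^{2\zeta-2}u.$$
Thus $M=M(A)$ for $A=\phi_{a,\zeta}(\lambda\mathbf K^{-1})$ on $E$. This operator has a negative eigenvalue because $\lambda<\hat\sigma_1$, so Theorem 1 applies. ∎

For the rest of this section, Assumption 2 and (5) hold. Put $\mu=\sigma_m$ and $\eta=\sqrt{\mu\log n/n}$. Then $\eta=o(\mu)$ and $\log n=o(n\eta)$.

**Lemma 8.** *We have $\varepsilon_n:=\|\mathcal T_\eta^{-1/2}(\mathcal T_{\mathbf x}-\mathcal T)\mathcal T_\eta^{-1/2}\|=o_{\mathbb P}(1)$. For each fixed $t\ge1$,*
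$$\max_{j\le tm}|\hat\sigma_j/\sigma_j-1|=o_{\mathbb P}(1),\qquad\mathbb E\sum_{j>tm}\hat\sigma_j\le Ct^{1-1/\gamma}m\mu.$$

**Lemma 9.** *For $0\le a\le1/2$ and $a<\zeta\le1$, we have $e_{a,\zeta}/\mu^{\zeta-a}\to\Lambda_{a,\zeta}^{(\zeta-a)/\gamma}$ in probability.*

The next lemma shows that least squares on the sketched subspace is stable without a penalty.

**Lemma 10.** *For subgaussian entries, $\dim S=m$ with probability tending to one, and $\|\mathcal U^{-1}\|=O_{\mathbb P}(1/\mu)$.*

*Proof of Theorem 3.* We have
$$(1-\varepsilon_n)\mathcal T_\eta\preceq\mathcal T_{\mathbf x\eta}\preceq(1+\varepsilon_n)\mathcal T_\eta.\tag{13}$$
Compressing to $S^\perp$ gives
$$\|(I-P)\mathcal T^{1/2}\|^2+\eta=(1+o_{\mathbb P}(1))(e_{1/2,1}^2+\eta),$$
and Lemma 9 gives the limit in part 1. In this case the integral in (4) equals $\frac{\pi\gamma}{\sin\pi\gamma}\theta^{-\gamma}(1-\theta)^{\gamma-1}$, which is smallest at $\theta=\gamma$.

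We turn to part 2. By (13) and operator monotonicity of $u\mapsto u^{2p}$,
$$\|\mathcal T_\eta^p\mathcal T_{\mathbf x\eta}^{-p}\|\vee\|\mathcal T_{\mathbf x\eta}^p\mathcal T_\eta^{-p}\|\le1+o_{\mathbb P}(1),\qquad0\le p\le1/2.\tag{14}$$
By (13) and Lemma 10, the norms
$$\|\mathcal T^{1/2}\omega\|,\quad\|\mathcal T_\eta^{1/2}\omega\|,\quad\|\mathcal T_{\mathbf x\eta}^{1/2}\omega\|,\quad\|\mathcal U^{1/2}\omega\|\tag{15}$$
agree up to factors $1+o_{\mathbb P}(1)$, uniformly on $S$. The operator $\mathcal Q=\lambda^\tau(\lambda+\mathcal U)^{-\tau}$ satisfies $0\preceq\mathcal Q\preceq\lambda\mathcal U^{-1}$, so $\|\mathcal Q\|=o_{\mathbb P}(1)$.

**Estimating the variance.** The noise in $\mathcal S_{\mathbf x}^*\bar{\mathbf y}$ has conditional covariance $v\mathcal T_{\mathbf x}/n$. By (15), its contribution to the risk is
$$\frac vn\operatorname{tr}\big(P\mathcal TP\,\mathcal U^{-1}(I-\mathcal Q)^2\big)=(1+o_{\mathbb P}(1))\frac{vm}n.$$

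**Estimating the bias.** Let $s=\zeta-1/2$, $\Gamma=\mathcal U^{-1}P\mathcal T_{\mathbf x}$ and $\mathcal B=I-\Gamma$. The worst-case bias is $R\|\mathcal T^{1/2}(\mathcal B+\mathcal Q\Gamma)\mathcal T^s\|$. The operator $\Gamma$ projects onto $S$, orthogonally for the form $\langle\mathcal T_{\mathbf x}\cdot,\cdot\rangle$. Hence
$$\mathcal B=\mathcal B(I-P),\qquad\|\mathcal T_{\mathbf x}^{1/2}\mathcal B\|\le e_{1/2,1},\qquad\|\mathcal T_{\mathbf x}^{1/2}\mathcal B\mathcal T_{\mathbf x}^s\|=e_{0,\zeta}.$$
Also $\|\Gamma(I-P)\|\le\|\mathcal U^{-1/2}\|e_{1/2,1}=O_{\mathbb P}(1)$, so $\|\mathcal B\|=O_{\mathbb P}(1)$ and
$$\|\mathcal T_{\mathbf x\eta}^{1/2}\mathcal B\|=O_{\mathbb P}(\mu^{1/2}).\tag{16}$$
Hölder's inequality gives $\|\mathcal T_{\mathbf x\eta}^sh\|\le\|\mathcal T_{\mathbf x\eta}^{1/2}h\|^{2s}\|h\|^{1-2s}$. Applying it on $S^\perp$ and on $S$, we get
$$\|(I-P)\mathcal T_{\mathbf x\eta}^s\|=O_{\mathbb P}(\mu^s),\qquad\|\mathcal U^{-1/2}P\mathcal T_{\mathbf x\eta}^s\|=O_{\mathbb P}(\mu^{s-1/2}).\tag{17}$$
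By (14), both (16) and (17) also hold with $\mathcal T_\eta$. Writing $\Gamma=P+\Gamma(I-P)$, we obtain
$$\|\mathcal T^{1/2}\mathcal Q\Gamma\mathcal T^s\|\le O_{\mathbb P}(1)\,\lambda\|\mathcal U^{-1/2}\Gamma\mathcal T_\eta^s\|=O_{\mathbb P}(1)\,\lambda\mu^{s-1/2}=o_{\mathbb P}(\mu^\zeta).$$
Next,
$$\|\mathcal T_\eta^{1/2}\mathcal B\mathcal T_\eta^s-\mathcal T^{1/2}\mathcal B\mathcal T^s\|\le\eta^{1/2}\|\mathcal B\mathcal T_\eta^s\|+\|\mathcal T^{1/2}\mathcal B\|\,\|\mathcal T_\eta^s-\mathcal T^s\|=o_{\mathbb P}(\mu^\zeta),$$
since the last factor vanishes for $s=0$ and is at most $\eta^s$ otherwise. The same estimate holds with $\mathcal T_{\mathbf x}$ in place of $\mathcal T$. Together with (14), these give
$$\|\mathcal T^{1/2}\mathcal B\mathcal T^s\|=e_{0,\zeta}+o_{\mathbb P}(\mu^\zeta).\tag{18}$$
Lemma 9 now yields (6).

**Lower bound.** For $\omega\in S$, write $\omega_*-\omega=\mathcal B\omega_*+\omega'$ with $\omega'\in S$. Since $\langle\mathcal T_{\mathbf x}\mathcal B\omega_*,\omega'\rangle=0$,
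$$|\langle\mathcal T\mathcal B\omega_*,\omega'\rangle|\le\varepsilon_n\|\mathcal T_\eta^{1/2}\mathcal B\omega_*\|\,\|\mathcal T_\eta^{1/2}\omega'\|\le o_{\mathbb P}(\mu^\zeta)\|\mathcal T^{1/2}\omega'\|.$$
Expanding the square gives
$$\|\mathcal T^{1/2}(\omega_*-\omega)\|^2\ge\|\mathcal T^{1/2}\mathcal B\omega_*\|^2-o_{\mathbb P}(\mu^{2\zeta}),$$
uniformly in $\omega\in S$ and $\|w\|\le R$. Take the supremum over $w$ and use (18).

For part 3, the principal subspace has $\|\mathcal U^{-1}\|=1/\hat\sigma_m$ and $e_{a,\zeta}=\hat\sigma_{m+1}^{\zeta-a}$. By Lemma 8, these facts replace Lemmas 9 and 10 in the argument above. ∎

Corollary 4 is proved in the appendix.

## 5 Conclusion

The dimension that an i.i.d. sketch needs for a given accuracy is determined by the spectrum alone, through (3). To first order, all centered entry laws with finite variance are equivalent. For subgaussian sketches in random design, this yields the exact efficiency of sketched least squares relative to principal component regression. Two cases remain open here: the exact risk when $\lambda$ is comparable to $\sigma_m$, and randomized orthogonal systems, whose rows are dependent.

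## Appendix A: Proofs for Section 4

We use three published inequalities.

**Hanson–Wright** (Rudelson & Vershynin, 2013). Let $g$ have independent centered entries of variance one and subgaussian norm at most $K$. For symmetric $U$,
$$\mathbb P(|g^\top Ug-\operatorname{tr}U|>t)\le2\exp\big(-c_K\min(t^2/\|U\|_F^2,\ t/\|U\|)\big).$$

**Convex concentration** (Talagrand, 1988). A convex $L$-Lipschitz function $\Phi$ of independent uniform signs satisfies $\mathbb P(|\Phi-\operatorname{med}\Phi|>t)\le4e^{-ct^2/L^2}$, with $c$ absolute. For $\Phi\ge0$, integrating this bound shows that the median may be replaced by $(\mathbb E\Phi^2)^{1/2}$, with other absolute constants.

**Operator Bernstein** (Minsker, 2017, in the form stated by Lin & Cevher, 2018). Let $X_1,\dots,X_n$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators, with $\|X_1\|\le B$ and $\mathbb EX_1^2\preceq\mathcal V$ for a trace-class $\mathcal V$. With probability at least $1-p$,
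$$\Big\|\frac1n\sum_iX_i\Big\|\le\frac{2B\ell}{3n}+\sqrt{\frac{2\|\mathcal V\|\ell}n},\qquad\ell=\log\frac{4\operatorname{tr}\mathcal V}{p\|\mathcal V\|}.$$

### A.1 Proof of Proposition 5

Rescale $A$ so that $\theta_*=1$, and assume $g\in E$. The inverse of $I+A_g$, extended by zero, is $W-Wgg^\top W/(g^\top Wg)$. Its trace is $d-X/Y$, which gives $\xi\ge X/Y$.

**A dual bound.** Suppose that $A_g\not\succeq0$, and that a linear map $U:E\to E$ satisfies $g^\top U=0$ and $\operatorname{tr}U^\top AU=0$. Let $\theta$ be admissible for $A_g$ in (2), and put $D=I+\theta A_g$. With powers of $D$ extended by zero, expanding $\|D^{1/2}U-D^{-1/2}\|_F^2\ge0$ gives
$$\operatorname{tr}D^{-1}\ge2\operatorname{tr}U-\|U\|_F^2=d-\|W^{-1/2}(U-W)\|_F^2.$$
The equality uses $W^{-1}=I+A$ and $\operatorname{tr}U^\top AU=0$. Therefore
$$\xi\le\|W^{-1/2}(U-W)\|_F^2.\tag{19}$$

**Constructing $U$.** Let $Q\ne0$ be the spectral projection of $W$ on $(1,\infty)$. Put $J=W(W-I)=-AW^2$, so that $\operatorname{tr}J=0$ by (7). Let $V$ be either $W$ or $W\wedge I$, and put
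$$N_V=(V\vee I)|J|,\qquad s=\operatorname{tr}VQJ>0,\qquad q=g^\top Vg,\qquad\nu=g^\top N_Vg/q.$$
All these operators commute. Since $\operatorname{tr}J=0$, we have $\operatorname{tr}N_V=s+\operatorname{tr}QJ\le2s$. Define
$$Z_V=\frac{g^\top N_Vg}{\operatorname{tr}N_V},\qquad\beta_0=\frac{40Z_V}q\ge\frac{20\nu}s,\qquad\Xi=\frac{W^2}d+\frac{N_W}{\operatorname{tr}N_W}+\frac{N_{W\wedge I}}{\operatorname{tr}N_{W\wedge I}}.$$
For $|\beta|\le1/\|V\|$, let
$$W_\beta=W(I+\beta VQ),\qquad U_\beta=(I-q^{-1}Vgg^\top)W_\beta.$$
Then $0\preceq W_\beta\preceq2W$ and $g^\top U_\beta=0$. The function $F(\beta)=\operatorname{tr}U_\beta^\top AU_\beta$ equals
$$\operatorname{tr}AW_\beta^2-\frac2q\,g^\top VAW_\beta^2g+\frac{(g^\top V^2Ag)(g^\top W_\beta^2g)}{q^2}.$$

The first term is $-2\beta s-\beta^2\operatorname{tr}V^2QJ$, where $0\le\beta^2\operatorname{tr}V^2QJ\le|\beta|s$. The second has modulus at most $8\nu$. For the third, we treat the two choices of $V$ separately.

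- Let $V=W$, and put $\nu_1=g^\top|J|g/q\le\nu$. Cauchy–Schwarz gives $\nu_1^2\le g^\top W(W-I)^2g/q\le\nu$. Since $W^2=W+J$, the modulus is at most $4\nu_1(1+\nu_1)\le8\nu$.
- Let $V=W\wedge I$, so that $N_V=|J|$. Checking each eigenvalue gives $V^2|A|\preceq|J|$, $V^2|A|\preceq V$ and $W^2\preceq V+2|J|$. The modulus is at most $4(\nu\wedge1)(1+2\nu)\le12\nu$.

Thus, for $0\le\beta\le1/\|V\|$,
$$F(\beta)\le(\beta_0-2\beta)s,\qquad F(-\beta)\ge(\beta-\beta_0)s.$$
Suppose that $\beta_0\|V\|\le1$. Then $F(1/\|V\|)<0$, so $A_g\not\succeq0$. Also $F(\beta_0)\le0\le F(-\beta_0)$, so $F$ has a zero $\beta$ with $|\beta|\le\beta_0$. We may apply (19) to this $U_\beta$.

**Case $V=W$.** Here $\beta_0\le40Z/(dY)$. By (7), the hypothesis of (9) ensures $\beta_0\|V\|\le1$. With the unit vector $u=W^{1/2}g/\sqrt q$,
$$W^{-1/2}(U_\beta-W)=-uu^\top W^{1/2}+\beta(I-uu^\top)W^{3/2}Q.$$
The two terms have orthogonal ranges. Hence $\xi\le X/Y+\beta_0^2\operatorname{tr}W^3$, and $\operatorname{tr}W^3\le d^{3/2}$ gives (9).

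**Case $V=W\wedge I$.** Here $\|V\|=1$ and $q=dY'$. If $\beta_0\le1$, then
$$W^{-1/2}(U_\beta-W)=\beta W^{1/2}Q-q^{-1}W^{-1/2}Vgg^\top W_\beta.$$
Since $V^2W^{-1}\preceq V$ and $\beta^2\le\beta_0$, we get
$$\xi\le2\beta_0d+8X/Y'=(80Z_V+8X)/Y'\le80Z/Y'.$$
If $\beta_0>1$, the same bound follows from $\xi\le d\le\beta_0d$. ∎

### A.2 Proof of Lemma 6

1) The fourth-moment bound follows by expanding the variance, and the exponential bound from Hanson–Wright. In general, given $\varepsilon>0$, truncate and center the entries to obtain a vector $g'$ with bounded entries, such that those of $g-g'$ have variance at most $\varepsilon^2$. Cauchy–Schwarz gives
$$\mathbb E|g^\top Ug-g'^\top Ug'|=\mathbb E|(g-g')^\top U(g+g')|\le2\varepsilon,$$
while $\operatorname{Var}(g'^\top Ug')\le C_\varepsilon\|U\|_F^2\le C_\varepsilon$. So the family lies within $2\varepsilon$ in $L^1$ of a family bounded in $L^2$, and
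$$\mathbb E|g^\top Ug-1|\le4\varepsilon+C_\varepsilon\|U\|_F.$$
Both remaining claims follow.

2) Let $b=g-\tilde g$, where $\tilde g$ is an independent copy of $g$. Choose $0<r_1<r_2$ with $p=\mathbb P(r_1\le|b_i|\le r_2)>0$, and let $\mathcal I$ be the set of indices where this event occurs. Since $0\le V_{ii}\le1$, Chernoff's bound gives $\sum_{i\in\mathcal I}V_{ii}\ge\frac p2\operatorname{tr}V$, except with probability $e^{-p\operatorname{tr}V/8}$.

Condition on all $|b_i|$ and on the signs outside $\mathcal I$. Then $\Phi=\|V^{1/2}b\|$ is a convex $r_2$-Lipschitz function of the remaining signs. Its second moment is at least $r_1^2\sum_{i\in\mathcal I}V_{ii}$. By convex concentration,
$$\mathbb P\big(\Phi^2\le r_1^2p\operatorname{tr}V/8\big)\le Ce^{-c\operatorname{tr}V}.$$
Finally, $\mathbb P(\|V^{1/2}g\|\le t)^2\le\mathbb P(\Phi\le2t)$. ∎

### A.3 Proof of Lemma 7

**Case $\operatorname{tr}A>0$.** We have $0\le\xi\le d$ by (8), with $\xi=0$ if $g\perp E$. The variables $X$ and $Y$ have mean one. By uniform integrability, $\mathbb P(X\ge1/2)\ge p_0$ for a constant $p_0>0$. By Markov's inequality, $\mathbb P(Y>2/p_0)\le p_0/2$. Hence (8) gives $\mathbb E\xi\ge p_0^2/8$.

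Since $w\wedge1\ge w-w^2/4$, we have $\operatorname{tr}(W\wedge I)\ge3d/4$. By Lemma 6, the event $\Omega=\{Y'>c\}$ fails with probability at most $Ce^{-cd}$. On $\Omega$ we have $\xi\le CZ$, and elsewhere $\xi\le d$. Lemma 6, applied to $\Xi/3$, now gives the uniform integrability and both moment bounds.

On $\Omega$ we also have $Y\ge Y'>c$. Using (9) when $40Z\le c\sqrt d$, and (8) otherwise, we get on $\Omega$
$$0\le\xi-X/Y\le CZ\min(1,Z/\sqrt d),\qquad|X/Y-X|\le CX\min(1,|Y-1|).$$
As $X\le Z$, it follows that
$$|\mathbb E\xi-1|\le C\,\mathbb E\Big[Z\min\Big(1,\frac Z{\sqrt d}+|Y-1|\Big)\Big]+\mathbb E[(d+X)\mathbf 1_{\Omega^c}].$$
By (7), $\|W/d\|_F=d^{-1/2}$. So the minimum tends to zero in probability as $d\to\infty$, uniformly in $n$ and $A$. By uniform integrability, the right side tends to zero uniformly. With a finite fourth moment, Cauchy–Schwarz bounds it by $C/\sqrt d$.

**Case $\operatorname{tr}A\le0$.** Here $d=\dim E$, and $\xi\ge\mathbf 1_{\{g\not\perp E\}}$. The two parts of Lemma 6, applied to the projection onto $E$, give
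$$\mathbb P(g\not\perp E)\ge\max(p_0,\,1-Ce^{-cd}).$$
This proves the lower bounds on $\mathbb E\xi$. If $d=1$, then $\xi\le1$ and we are done.

If $d\ge2$, raise the largest eigenvalue of $A$, keeping one copy of the smallest fixed, until the trace equals $|\lambda_{\min}(A)|/d$. Call the result $A'$. For admissible $\theta$, convexity gives
$$\operatorname{tr}(I+\theta A')^{-1}\ge d-\theta\operatorname{tr}A'\ge d-1/d.$$
Since $A'_g\succeq A_g$, definition (2) gives $\mathcal D(A'_g)\le\mathcal D(A_g)$. Thus $\xi$ exceeds the corresponding variable for $A'$ by at most $1/d$. All upper bounds follow from the first case.

Finally, take $\delta(s)=\sup\{|\mathbb E\xi-1|:\mathcal D(A)\ge s\vee1\}$. ∎

### A.4 Proof of Lemma 8

Apply the operator Bernstein inequality with
$$X_i=\mathcal T_\eta^{-1/2}(x_i\otimes x_i-\mathcal T)\mathcal T_\eta^{-1/2},\qquad B=\kappa^2/\eta,\qquad\mathcal V=B\,\mathcal T\mathcal T_\eta^{-1},\qquad p=1/n.$$
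Then $\ell=O(\log n)=o(n\eta)$, so $\varepsilon_n=o_{\mathbb P}(1)$. By (13) and the min–max principle, $|\hat\sigma_j-\sigma_j|\le\varepsilon_n(\sigma_j+\eta)$. This gives the second claim.

By Ky Fan's principle, $\sum_{j>tm}\hat\sigma_j$ is at most the trace of $\mathcal T_{\mathbf x}$ on the span of the eigenvectors of $\mathcal T$ with index above $tm$. That trace has mean $\sum_{j>tm}\sigma_j\le Ct^{1-1/\gamma}m\mu$. ∎

### A.5 Proof of Lemma 9

Write $\phi=\phi_{a,\zeta}$, and let $\mathcal J(\theta)$ be the integral in (4). It is finite and convex on $(0,\theta_0)$. By Fatou's lemma, it tends to infinity at both ends. Indeed, the integrand tends to one as $\theta\to0$. At $\theta_0$, the denominator has an interior zero of order at least two if $\zeta<1$, and equals $s^{(2-2a)/\gamma}$ if $\zeta=1$.

Fix $b>0$, and let $h_n(\theta)$ be $1/m$ times the sum in (3), with $\lambda=b\mu$. For fixed $\theta\in(0,\theta_0)$, the function $u\mapsto(1+\theta\phi(1/u))^{-1}$ is continuous and at most $C_\theta\min(1,u)$. By Lemma 8, the terms with $j\le tm$ contribute
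$$\int_0^t\frac{ds}{1+\theta\phi(bs^{1/\gamma})}+o_{\mathbb P}(1),$$
and the remaining terms have total mean $O(t^{1-1/\gamma})$. Letting $t\to\infty$ gives $h_n(\theta)\to b^{-\gamma}\mathcal J(\theta)$ in probability.

For convex functions on an open interval, pointwise convergence in probability is uniform on compact subintervals (Pollard, 1991). Each $h_n$ is convex on its whole domain, which contains $(0,\theta_0)$, and $\mathcal J$ blows up at both ends. Hence $\inf h_n\to b^{-\gamma}\Lambda_{a,\zeta}$ in probability.

Corollary 2, applied conditionally on $\mathbf x$, gives $M/m\to b^{-\gamma}\Lambda_{a,\zeta}$ in probability. Therefore
$$\mathbb P\big(e_{a,\zeta}\le(b\mu)^{\zeta-a}\big)=\mathbb P(M\le m)$$
tends to one if $b^\gamma>\Lambda_{a,\zeta}$, and to zero if $b^\gamma<\Lambda_{a,\zeta}$. ∎

### A.6 Proof of Lemma 10

For a unit vector $u\in\mathbb R^m$, the vector $\mathbf G^\top u$ has independent centered entries of variance one and bounded subgaussian norm. Apply Hanson–Wright on a $1/4$-net of the sphere with at most $9^m$ points. For each fixed $U\succeq0$, with probability at least $1-2e^{-m}$,
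$$\|\mathbf GU\mathbf G^\top-(\operatorname{tr}U)I\|\le C(\sqrt m\|U\|_F+m\|U\|)\le\tfrac12\operatorname{tr}U+C_1m\|U\|.$$

Let $N=tm$ for a fixed integer $t\ge2C_1+2$, and let $\Pi$ project onto the top $N$ eigenvectors of $\mathbf K$. Conditionally on $\mathbf x$, take $U=\Pi$ and then $U=\mathbf K(I-\Pi)$. With Lemma 8, this gives $\mathbf G\Pi\mathbf G^\top\succeq mI$ with probability tending to one, and
$$\|\mathbf G\mathbf K(I-\Pi)\mathbf G^\top\|=O_{\mathbb P}(m\mu).$$
For any $u\in\mathbb R^m$, put $p=\mathbf G^\top u$ and $\omega=\mathcal S_{\mathbf x}^*p$. Then
$$\langle\mathcal U\omega,\omega\rangle=p^\top\mathbf K^2p\ge\hat\sigma_N^2m\|u\|^2,$$
$$\|\omega\|^2=p^\top\mathbf Kp\le\hat\sigma_N^{-1}p^\top\mathbf K^2p+O_{\mathbb P}(m\mu)\|u\|^2.$$
Since $\hat\sigma_N/\mu\to t^{-1/\gamma}$ in probability, both claims follow. ∎

### A.7 Proof of Corollary 4

The condition $\|(I-P)\mathcal T^{1/2}\|^2\le\lambda$ means that $\langle\mathcal Th,h\rangle\le\lambda\|h\|^2$ on $S^\perp$. A dense linear subspace meets a closed subspace of finite codimension in a dense subset of the latter. It therefore suffices to test finite combinations of the $\psi_j$.

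Substitute $u_j=\sqrt{\sigma_j}\langle h,\psi_j\rangle$, and take the score vectors of the $x_i$ as rows. Then $M$ is the increasing limit of $M(A_N)$, where
$$A_N=\operatorname{diag}(\lambda/\sigma_j-1)_{j\le N}.$$
If $H$ is finite-dimensional, Theorem 1 applies directly.

Otherwise, extend $\operatorname{tr}(I+\theta A_N)^{-1}$ continuously, with values in $[0,\infty]$, to the compact interval $0\le\theta\le\sigma_1/(\sigma_1-\lambda)$. These functions increase with $N$, so their minima converge to the minimum of their limit. That limit is infinite at both endpoints, and hence $\mathcal D(A_N)\to d$. The constants in Theorem 1 do not depend on $N$, so Fatou's lemma carries its three bounds over to $M$ and $d$. ∎
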